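# A Noise-Tolerant Converse to Vanishing Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data near an algebraic set of low dimension and degree approximately satisfy many quadratic equations. We prove a converse that tolerates noise. Take any space of quadratic forms on $\mathbb R^n$ of codimension $N$. For a unit vector $x$, let $e(x)$ be its residual under these forms. Let $w(x)$ be its *local width*, an explicit quantity whose mean over isotropic data is $N/n$. We show that for $K\ge1$, all $x$ with $w(x)\le K$ and $e(x)\le0.01$ lie within distance $3e(x)$ of a union of $N\exp(O(K\log^2 2K))$ analytic patches of dimension at most $4K$. No constant depends on $n$, and the count is optimal up to a factor $O(\log^2 2K)$ in the exponent. The proof rests on a clustering theorem that holds at every noise level for distributions of bounded mean width. The results apply to Vanishing Component Analysis at any tolerance, in its whitened and normalized coordinates.

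## 1. Introduction

A compact description of a data set ought to reveal something about its shape. Vanishing Component Analysis (VCA; Livni et al., 2013) describes a sample by polynomials that approximately vanish on it. At each degree it splits the candidate polynomials into vanishing components and a *layer* of non-vanishing ones. Its premise is that data lie near a simple algebraic set, which makes the layers narrow. Its correctness proof, however, covers only tolerance zero.

We ask whether narrowness implies the premise. Suppose that linear functions span $n$ dimensions on the data, while quadratic functions span, up to noise, only $Kn$ dimensions instead of about $n^2/2$. Must the data lie near a set of dimension $O(K)$ whose size is linear in $n$?

For exact equations, questions of this kind go back to Castelnuovo. Noise obstructs the algebraic approach in two ways. A perturbed overdetermined system usually has no solutions. And a small residual need not mean a small distance: the system $x_1^2=x_2,\ldots,x_{n-1}^2=x_n,\ x_n^2=0$ has points with residual $t^{2^n}$ at distance at least $t$ from its only solution.

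We give a positive answer by an analytic argument. It concerns unit vectors $x$, a space of quadratic forms of codimension $N$, and the residual $e(x)$ and local width $w(x)$ defined in Section 2. For isotropic data the mean of $w$ is exactly the ratio $N/n$.

- **Low dimension.** All points with $w(x)\le K$ and $e(x)\le0.01$ lie within $3e(x)$ of $N\exp(O(K\log^22K))$ analytic patches of dimension at most $4K$ (Theorem 5.1). No underlying manifold or noise model is assumed. A polynomial-time procedure finds such patches for a sample.
- **Structure at every noise level.** If the mean width is at most $K$, then with probability at least $1-\delta$ a point has correlation at least $\sqrt{1-e(x)^2}-\eta$ with one of $C(K,\eta,\delta)N$ fixed directions (Theorem 5.2). This remains informative when the residual is close to its maximum of one.
- **Tightness.** The dimension must be linear in $K$, and the number of patches must be linear in $N$ and exponential in $K$. The correlation $\sqrt{1-e(x)^2}$ cannot be raised in general (Section 8).

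Section 7 applies these results to VCA, to algebraic sets and to kernel matrices.

## 2. Preliminaries and Problem Setup

Matrices carry the Frobenius inner product and norm $\|\cdot\|_F$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_W$ for the orthogonal projection onto $W$. The letter $C$ denotes absolute constants, and logarithms are natural.

**Definition 1 (Layer).** Let $\mathcal V$ be a proper subspace of the symmetric $n\times n$ matrices, viewed as the vanishing components $x\mapsto x^\top Vx$. Its orthogonal complement $L$ among symmetric matrices is the *layer*. Let $N=\dim L$, let $\ell_1,\ldots,\ell_N$ be an orthonormal basis of $L$, and let $P$ project all $n\times n$ matrices orthogonally onto $L$.

**Definition 2 (Residual).** For a unit vector $x$, put
$$e(x)=\|(I-P)(xx^\top)\|_F,\qquad \kappa(x)=\|P(xx^\top)\|_F=\sqrt{1-e(x)^2}.$$
Thus $e(x)$ is the norm of the vector of values at $x$ of an orthonormal basis of $\mathcal V$.

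**Definition 3 (Local width).** Put $T=\sum_i\ell_i^2$ and $w(x)=x^\top Tx$.

The matrix $T$ is positive semidefinite, independent of the basis, and has trace $N$. For a random unit vector with $\Sigma=\mathbb E\,xx^\top$, we therefore have
$$\mathbb E\,w(x)=\operatorname{tr}(\Sigma T)\le N\|\Sigma\|. \tag{1}$$
For isotropic data, meaning $\Sigma=I/n$, the mean is $N/n$.

**Definition 4 (Patch).** Let $x_0$ be a unit vector and let $x_0^\perp=U\oplus U'$ be an orthogonal decomposition. Let $g$ be a holomorphic map from the complex ball $\|u\|<1/8$ of $U\otimes\mathbb C$ to $U'\otimes\mathbb C$, real on real points and with $\|g\|\le1/8$. The set
$$\left\{\pm\frac{x_0+u+g(u)}{\|x_0+u+g(u)\|}\ :\ u\in U,\ \|u\|\le\tfrac1{16}\right\}$$
is a *patch* of dimension $\dim U$.

By Cauchy's estimates, the first and second derivatives of $g$ on $\|u\|\le1/16$ are bounded by absolute constants.

**Definition 5 (Separated set).** For unit vectors at angle $\theta$, put $\rho(x,y)=\|xx^\top-yy^\top\|_F=\sqrt2\,|\sin\theta|$. A set is *separated* if $\rho(x,y)>0.08$ for all distinct $x,y$ in it.

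Fix $K\ge1$. Our goal is to approximate
$$X_K=\{x:\|x\|=1,\ w(x)\le K,\ e(x)\le0.01\}$$
by few patches. We use two standard inequalities.

- *Sudakov's inequality* (Vershynin, 2018, Theorem 7.4.1). If $z_1,\ldots,z_k$ are at mutual distance at least $a$ in a Euclidean space and $G$ is a standard Gaussian vector there, then $a\sqrt{\log k}\le C\,\mathbb E\max_i\langle G,z_i\rangle$.
- *Gaussian matrix series* (Tropp, 2015, Theorem 4.1.1). For symmetric $D\times D$ matrices $A_i$ and independent standard Gaussians $\gamma_i$, we have $\mathbb E\|\sum\gamma_iA_i\|\le(2\|\sum A_i^2\|\log 2D)^{1/2}$.

## 3. A Simple but Wasteful Approach

Section 4 shows that one patch suffices for each point of a maximal separated subset of $X_K$. The main task is to bound the size of such a subset. Gaussian comparison gives a first bound.

**Proposition 3.1.** *Let $W$ be a subspace of dimension at most $D$, where $D\ge1$. A separated subset of $X_K$ whose points all lie within $0.011$ of $W$ has at most $(2D)^{CK}$ points.*

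*Proof.* Let $R$ project onto the eigenvectors of $T$ with eigenvalue at most $10^6K$. For $x\in X_K$ we have $\|x-Rx\|\le0.001$. To each $x$ in the subset assign $u=R\Pi_Wx$. Then $\|u\|\le1$ and $\|u-x\|\le0.012$, so
$$\|P(uu^\top)-xx^\top\|_F\le2\|u-x\|+e(x)\le0.034.$$
The matrices $P(uu^\top)$ are therefore at mutual distance at least $0.012$.

Let $G=\sum\gamma_i\ell_i$ and let $\Pi$ project onto $RW$. Then $\langle G,P(uu^\top)\rangle=u^\top Gu\le\|\Pi G\Pi\|$. Also $\sum(\Pi\ell_i\Pi)^2\preceq\Pi T\Pi\preceq10^6K\,I$. The two inequalities of Section 2 give the claim. □

Taking $W=\mathbb R^n$ gives $(2n)^{CK}$ patches, far more than the linear number we seek. We will instead apply the proposition inside $O(N)$ subspaces whose dimension depends only on $K$. Constructing them is the main work of the paper.

### 3.1. Codimension Alone Is Not Enough

The condition on $w$ cannot be dropped. Fix a unit vector $a$ and let $L=\{av^\top+va^\top:v\in\mathbb R^n\}$, so that $N=n$. For every unit $v\perp a$, the point $x=\sqrt{0.99}\,a+0.1v$ has $e(x)=0.01$. These points form a sphere of radius $0.1$ and dimension $n-2$. A patch of bounded dimension has a $0.01$-net of bounded size, so exponentially many such patches are needed to come within $0.03$ of every point. The local width detects this, since here $w(x)$ is about $n/2$.

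## 4. The Atlas algorithm

Fix $x_0\in X_K$. For $v\perp x_0$, the values of the vanishing components at $x_0+v$ are recorded by
$$Q(v)=(I-P)\big((x_0+v)(x_0+v)^\top\big).$$
Its derivative at zero is $Jv=(I-P)(x_0v^\top+vx_0^\top)$.

The system $Q=0$ may have no solution. We keep only the equations along which $J$ is well conditioned, and solve those exactly. This is the classical Lyapunov–Schmidt reduction. The local width bounds the number of free variables that remain. Figures 1 and 2 give the procedure.

> **Atlas**
>
> **input:** layer $L$, bound $K$, unit vectors $x^{(1)},\ldots,x^{(m)}$
>
> **initialize:** $\mathcal C=\emptyset$
>
> **for** $i=1,\ldots,m$: add $x^{(i)}$ to $\mathcal C$ if $x^{(i)}\in X_K$ and $\rho(x^{(i)},x_0)>0.08$ for all $x_0\in\mathcal C$
>
> **output:** MakePatch$(x_0)$ for each $x_0\in\mathcal C$

*Figure 1. The Atlas algorithm.*

> **MakePatch**$(x_0)$
>
> compute the SVD of $J$ on $x_0^\perp$
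>
> let $U$ be spanned by the right singular vectors with singular value below $1$, and $U'$ by the others
>
> let $J^+$ be the pseudoinverse of $J$ truncated to singular values at least $1$
>
> **output:** $U$ and the map $g$, where $g(u)$ is the limit of $z\leftarrow z-J^+Q(u+z)$ started at $z=0$

*Figure 2. Construction of one patch.*

**Lemma 4.1.** *For $x_0\in X_K$, MakePatch defines a patch of dimension at most $4K$. Every unit vector $x$ with $\rho(x,x_0)\le0.08$ lies within $3e(x)$ of it.*

*Proof.* For $v\perp x_0$,
$$\|Jv\|_F^2=2\|v\|^2-4\sum_i\langle\ell_ix_0,v\rangle^2.$$
The quadratic form $\sum_i\langle\ell_ix_0,v\rangle^2$ has trace at most $w(x_0)$. Hence at most $4K$ of its eigenvalues exceed $1/4$, and $\dim U\le4K$.

We have $\|J^+\|\le1$ and $J^+J=\Pi_{U'}$. For $v=u+z$ with $u\in U$ and $z\in U'$, the iteration map is therefore
$$\Psi(u,z)=z-J^+Q(v)=-J^+(I-P)(x_0x_0^\top+vv^\top).$$
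Allow complex $u,z$ of norm at most $1/8$. Then $\|v\|^2\le1/32$, so $\|\Psi\|\le0.01+1/32<1/8$. The Lipschitz constant of $\Psi$ in $z$ is at most $2/\sqrt{32}<1/2$. The iterates are real polynomial maps of $u$ and converge uniformly, so their limit $g$ satisfies Definition 4.

If $\rho(x,x_0)\le0.08$, then $x/\langle x,x_0\rangle=x_0+v$ with $v=u+z$ and $\|v\|<1/16$. By contraction,
$$\|z-g(u)\|\le2\|z-\Psi(u,z)\|\le2\|Q(v)\|_F=2(1+\|v\|^2)e(x)\le3e(x).$$
Normalization is $1$-Lipschitz on vectors of norm at least one, which finishes the proof. □

Atlas uses at most $m$ SVDs and $\operatorname{poly}(m,n)$ other arithmetic operations, for every $K$. Evaluating $g$ to accuracy $2^{-s}$ takes $s$ iterations.

## 5. Analysis

Our first theorem gives the size and accuracy of the atlas.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following hold for every $n$, every layer $L$ and every $K\ge1$, with $M=N\exp(CK\log^22K)$.*

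1. *Every separated subset of $X_K$ has at most $M$ points.*
2. *There are at most $M$ patches of dimension at most $4K$ such that every $x\in X_K$ lies within $3e(x)$ of one of them.*
3. *Atlas outputs at most $M$ such patches, and every input point in $X_K$ lies within $3e(x)$ of one of them.*
4. *Suppose the $m$ inputs and a test point $x$ are i.i.d. The probability that $x\in X_K$ but $x$ is not within $3e(x)$ of an output patch is at most $M/(m+1)$.*

We deduce it from a theorem that places no restriction on the residual.

**Theorem 5.2.** *For all $\eta,\delta\in(0,1/2]$ there is a constant $c=c(\eta,\delta)$ such that the following hold. Let $L$ be any layer, let $K\ge1$, and let $x$ be a random unit vector with $\mathbb E\,w(x)\le K$.*

1. *There are at most $N(2K)^c$ subspaces $W_j$, each of dimension at most $\exp(c\log^22K)$, such that with probability at least $1-\delta$,*
$$\max_j\|\Pi_{W_j}x\|\ge\kappa(x)-\eta.$$
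2. *There are at most $C(K,\eta,\delta)N$ unit vectors $c_j$ such that with probability at least $1-\delta$,*
$$\max_j|\langle x,c_j\rangle|\ge\kappa(x)-\eta.$$

*Proof of Theorem 5.1, given Theorem 5.2.* A separated subset of $X_K$ is finite, and we may assume it is nonempty. Apply Theorem 5.2(1) to its uniform distribution, with $\eta=10^{-5}$ and $\delta=1/2$. At least half of its points satisfy, for some $j$,
$$\operatorname{dist}(x,W_j)^2\le e(x)^2+2\eta<0.011^2.$$
By Proposition 3.1, each $W_j$ accounts for at most $\exp(CK\log^22K)$ of them. This proves part 1.

Parts 2 and 3 follow by applying Lemma 4.1 to a maximal separated subset of $X_K$ and to $\mathcal C$, respectively.

For part 4, treat the test point as input $m+1$, and let $\pi_i$ be the probability that input $i$ is added to $\mathcal C$. The set of points eligible for addition only shrinks, so $\pi_i$ is nonincreasing. Part 1 gives $\sum_i\pi_i\le M$, and hence $\pi_{m+1}\le M/(m+1)$. □

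Two lemmas lead to Theorem 5.2. Call a finite measure $\nu$ on the unit sphere *$B$-bounded* if $\int yy^\top d\nu\preceq BI$. Such a measure defines a positive semidefinite operator on matrices,
$$\Phi(Z)=\int(y^\top Zy)\,yy^\top\,d\nu(y).$$
Let $L_\nu$ be spanned by its eigenvectors with eigenvalue at least $1$. Let $P_\nu$ project onto $L_\nu$, and put $\kappa_\nu(x)=\|P_\nu(xx^\top)\|_F$. The first lemma replaces an arbitrary layer by one of this form.

**Lemma 5.3.** *Under the hypotheses of Theorem 5.2, put*
$$\beta=\frac{\eta^2\delta}{2K},\qquad R=\Big\lceil\frac2{\eta^2\delta}\Big\rceil,\qquad B=\beta^{-R-1}.$$
*There is a $B$-bounded measure $\nu$ of mass at most $BN/\eta^2$ such that $\kappa(x)\le\kappa_\nu(x)+7\eta$ with probability at least $1-\delta/2$.*

*Proof.* Let $x'$ be the projection of $x$ onto the eigenvectors of $T$ with eigenvalue above $\eta^2$. These span at most $N/\eta^2$ dimensions. For any vectors $u,v$,
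$$\|P(uv^\top)\|_F^2=\|P(vu^\top)\|_F^2\le\|v\|^2\,u^\top Tu.$$
Applying this with $u=x-x'$ gives $\kappa(x)\le\|P(x'x'^\top)\|_F+2\eta$. The matrix $\Sigma'=\mathbb E\,x'x'^\top$ satisfies $\operatorname{tr}\Sigma'\le1$ and $\operatorname{tr}(\Sigma'T)\le K$.

*Separating scales.* Divide the positive spectrum of $\Sigma'$ into bands $(\beta^{j+1},\beta^j]$ for $j\ge0$. For some residue class of $j$ modulo $R$, the eigenvalues in those bands sum to at most $1/R$. Discard these bands. The others form windows of fewer than $R$ consecutive bands.

List the windows that contain eigenvalues in decreasing order. Let $\Pi_i$ be the spectral projection of window $i$, and let $s_i$ and $s_i'$ be its largest and smallest eigenvalues. Then
$$s_i\le\beta^{-R}s_i',\qquad s_{i+1}\le\beta s_i',\qquad\sum_is_i'\operatorname{tr}(\Pi_iT)\le K. \tag{2}$$
Put $x_i=\Pi_ix$, $x_{>i}=\sum_{j>i}x_j$ and $\tilde x=\sum_ix_i$. We have $\mathbb E\|x'-\tilde x\|^2\le1/R$ and
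$$\tilde x\tilde x^\top=\Delta+Y+Y^\top,\qquad\Delta=\sum_ix_ix_i^\top,\qquad Y=\sum_ix_ix_{>i}^\top.$$

*Terms between windows.* Since $\sum\|x_i\|^2\le1$, Cauchy–Schwarz gives, for symmetric $\ell$,
$$\mathbb E\langle\ell,Y\rangle^2\le\sum_i\mathbb E\|\Pi_i\ell x_{>i}\|^2\le\beta\sum_is_i'\|\Pi_i\ell\|_F^2.$$
Sum over $\ell=\ell_1,\ldots,\ell_N$ and use $\sum_k\|\Pi_i\ell_k\|_F^2=\operatorname{tr}(\Pi_iT)$. By (2), $\mathbb E\|PY\|_F^2\le\beta K$.

*Terms within windows.* Write $\hat x_i=x_i/\|x_i\|$, omitting terms with $x_i=0$. Define $\nu=\sum_i\nu_i$ by
$$\int f\,d\nu_i=\frac B{s_i}\,\mathbb E\big[\|x_i\|^2f(\hat x_i)\big].$$
Then $\int yy^\top d\nu_i\preceq B\Pi_i$. So $\nu$ is $B$-bounded, and taking traces bounds its mass by $BN/\eta^2$.

The operator $\Phi$ preserves each diagonal block $\{\Pi_iZ\Pi_i\}$ and vanishes on the orthogonal complement of their sum. The same holds for $P_\nu$, so $P_\nu\Delta=P_\nu(xx^\top)$. Cauchy–Schwarz and the bound $\Phi\preceq I$ on $L_\nu^\perp$ give
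$$\mathbb E\langle\ell,(I-P_\nu)\Delta\rangle^2\le\sum_i\mathbb E\Big[\|x_i\|^2\big\langle\ell,(I-P_\nu)(\hat x_i\hat x_i^\top)\big\rangle^2\Big]\le\sum_i\frac{s_i}B\|\Pi_i\ell\Pi_i\|_F^2.$$
Summing over the basis of $L$ and using (2) gives $\mathbb E\|P(I-P_\nu)\Delta\|_F^2\le\beta^{-R}K/B=\beta K$.

Together these estimates give $\kappa(x)\le\kappa_\nu(x)+2\eta+\mathcal E$, where
$$\mathcal E=2\|x'-\tilde x\|+2\|PY\|_F+\|P(I-P_\nu)\Delta\|_F.$$
The $L^2$ norm of $\mathcal E$ is at most $2/\sqrt R+3\sqrt{\beta K}\le5\eta\sqrt{\delta/2}$. Markov's inequality gives $\Pr[\mathcal E>5\eta]\le\delta/2$. □

The second lemma attaches a small subspace to each point $y$. Any given $x$ is captured by the subspaces of a set of $y$'s whose measure depends only on $\eta$.

**Lemma 5.4.** *Let $\eta\in(0,1/2]$ and $B\ge4/\eta^2$, and let $\nu$ be $B$-bounded. There are subspaces $W_y$, depending measurably on the unit vector $y$ and of dimension at most $\exp(C\eta^{-12}\log^2B)$, such that every unit $x$ with $\kappa_\nu(x)>4\eta$ satisfies*
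$$\nu\{y:\|\Pi_{W_y}x\|\ge\kappa_\nu(x)-4\eta\}\ge\eta^4/2.$$

*Proof.* **Step 1: the subspaces.** Consider the set of matrices
$$\mathcal A=\Big\{\int a(y)\,yy^\top d\nu\ :\ \int a^2\,d\nu\le1\Big\}.$$
It contains the unit ball of $L_\nu$. Indeed, for $\ell\in L_\nu$ take $a(y)=y^\top\Phi^{-1}(\ell)y$, with the inverse taken on $L_\nu$. This represents $\ell$, and $\int a^2d\nu=\langle\ell,\Phi^{-1}\ell\rangle\le\|\ell\|_F^2$.

For $A\in\mathcal A$, Cauchy–Schwarz gives
$$\langle u,Av\rangle^2\le\int\langle u,y\rangle^2\langle v,y\rangle^2d\nu. \tag{3}$$
Equivalently, $(Av)(Av)^\top\preceq\Phi(vv^\top)$. The map $\Phi$ preserves the semidefinite order, and $\operatorname{tr}\Phi(Z)\le B\operatorname{tr}Z$ for $Z\succeq0$.

Set
$$q=\lfloor\eta^{-2}\rfloor,\quad\zeta=B^{-3q-2},\quad D=\lceil\eta^{-8}\log(1/\zeta)\rceil,\quad r=q(2D+1),\quad\xi=3^{-Dq}\zeta.$$
Let $W_y$ be spanned by the eigenvectors of $\sum_{j=0}^r\Phi^j(yy^\top)$ with eigenvalue above $\xi^2$. Then
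$$\dim W_y\le(r+1)B^r\xi^{-2}\le\exp(C\eta^{-12}\log^2B).$$
Let $v=A_1\cdots A_jy$ with $j\le r$ and all $A_i\in\mathcal A$. By (3) and induction, $vv^\top\preceq\Phi^j(yy^\top)$. Hence
$$\operatorname{dist}(A_1\cdots A_jy,\ W_y)\le\xi. \tag{4}$$

**Step 2: a tight frame.** Fix $x$, and put $k=\kappa_\nu(x)$ and $\ell=P_\nu(xx^\top)/k$. Then $\ell\in\mathcal A$, $\|\ell\|_F=1$, and $\|\ell x\|\ge x^\top\ell x=k$.

At most $q$ eigenvalues of $\ell^2$ exceed $\eta^2$. Dividing $(\eta^2,4\eta^2)$ into $q+1$ equal intervals, we find a point $\tau$ in it at distance at least $\eta^4$ from every eigenvalue of $\ell^2$. Let $E$ be spanned by the eigenvectors of $\ell^2$ with eigenvalue above $\tau$. Then $E$ is invariant under $\ell$, and
$$\dim E\le q,\qquad\|\Pi_E\ell x\|\ge k-2\eta.$$

Put $H=\Phi(\Pi_E)=\int\|\Pi_Ey\|^2yy^\top d\nu$. We have $\|H\|\le B$. Also $H/B\in\mathcal A$, because $\int\|\Pi_Ey\|^4d\nu\le Bq\le B^2$.

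Let $\Gamma$ be the restriction of $\Pi_EH\Pi_E$ to $E$. For a unit vector $v\in E$, apply (3) with $A=\ell$ and $u=\ell v/\|\ell v\|\in E$. This gives $\eta^2\le\|\ell v\|^2\le v^\top\Gamma v$. So the spectrum of $\Gamma$ lies in $[\eta^2,B]$. Define
$$t(y)=\Gamma^{-1/2}\Pi_Ey,\qquad d\omega=\|\Pi_Ey\|^2d\nu.$$
Then $\|t(y)\|\le1/\eta$, the mass of $\omega$ is at most $B/\eta^2$, and
$$\int t(y)t(y)^\top d\omega=\Pi_E. \tag{5}$$

**Step 3: many vectors $\ell t(y)$ correlate with $x$.** Let
$$h(y)=\langle x,\ell t(y)\rangle^2-(k-3\eta)^2\|\ell t(y)\|^2.$$
By (5),
$$\int h\,d\omega=\|\Pi_E\ell x\|^2-(k-3\eta)^2\|\ell\Pi_E\|_F^2\ge(k-2\eta)^2-(k-3\eta)^2\ge\eta^2.$$
Call $y$ *good* if $h(y)\ge\eta^4/(2B)$. The other points contribute at most $\eta^2/2$ to the integral. Since $h\le\eta^{-2}$ and $\omega\le\nu$, the good points have $\nu$-measure at least $\eta^4/2$. Every good $y$ satisfies
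$$|\langle x,\ell t(y)\rangle|\ge(k-3\eta)\|\ell t(y)\|,\qquad\|\ell t(y)\|\ge\eta^2/\sqrt{2B}. \tag{6}$$

**Step 4: $\ell t(y)$ is close to $W_y$.** We approximate it by a combination of the products in (4).

First interpolate $\alpha\mapsto\alpha^{-1/2}$ at the distinct eigenvalues of $\Gamma$, of which there are at most $q$. On $[\eta^2,B]$, a divided difference of order $j$ has absolute value at most $\eta^{-2j-1}$. Newton's formula gives $\Gamma^{-1/2}=\sum_{j<q}b_j\Gamma^j$ with
$$\sum_j|b_j|\le\sum_{j<q}\eta^{-2j-1}(1+B)^j\le B^{2q}.$$
Thus
$$\ell t(y)=\sum_{j<q}b_j\,\ell\,(\Pi_EH)^j\,\Pi_Ey. \tag{7}$$

Next let $p(\lambda)=\Pr[\operatorname{Bin}(D,\lambda^2)>D\tau]$ for $|\lambda|\le1$. This is a polynomial of degree at most $2D$ whose coefficients have absolute sum at most $3^D$. We have $\|p(\ell)\|\le1$, and Hoeffding's inequality gives
$$\|p(\ell)-\Pi_E\|\le\exp(-2D\eta^8)\le\zeta.$$

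Replace every $\Pi_E$ in (7) by $p(\ell)$. This changes the vector by at most $B^{2q}\cdot qB^{q-1}\zeta\le B^{-2}$. The result is a linear combination of products of at most $r$ factors from $\{\ell,H/B\}\subset\mathcal A$, applied to $y$. Its coefficients have absolute sum at most $B^{3q}3^{Dq}$. By (4), it lies within $B^{-2}$ of $W_y$.

For good $y$, the bound $B\ge4/\eta^2$ and (6) now give
$$\operatorname{dist}(\ell t(y),W_y)\le2B^{-2}\le\eta^3/\sqrt{2B}\le\eta\|\ell t(y)\|.$$
With the first inequality in (6), this yields $\|\Pi_{W_y}x\|\ge k-4\eta$. □

*Proof of Theorem 5.2.* Take $B$ and $\nu$ from Lemma 5.3, and note that $B\ge4/\eta^2$. Write $|\nu|$ for the mass of $\nu$. Begin the list of subspaces with an arbitrary line. If $\nu\ne0$, draw $\lceil2|\nu|\eta^{-4}\log(2/\delta)\rceil$ independent points $y$ from $\nu/|\nu|$ and add their subspaces $W_y$.

For each fixed $x$, the inequality $\max_j\|\Pi_{W_j}x\|\ge\kappa_\nu(x)-4\eta$ fails with probability at most $\delta/2$. This is trivial if $\kappa_\nu(x)\le4\eta$, and follows from Lemma 5.4 otherwise. By Fubini's theorem, some list fails on a set of $x$ of probability at most $\delta/2$. For that list, Lemma 5.3 gives
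$$\max_j\|\Pi_{W_j}x\|\ge\kappa(x)-11\eta$$
with probability at least $1-\delta$.

We have $|\nu|\le BN/\eta^2$ and $\log B=O_{\eta,\delta}(\log2K)$, so the number and dimensions of the subspaces are as claimed. Replacing $\eta$ by $\eta/11$ proves part 1. For part 2, apply part 1 with $\eta/2$ and take an $\eta/2$-net of the unit sphere of each $W_j$. □

## 6. Related work

Approximately vanishing polynomials are computed by AVI (Heldt et al., 2009), by VCA and by their successors. Kera and Hasegawa (2019) observe that a polynomial can be small on the data for spurious reasons. Wirth and Pokutta (2022) bound the values of learned generators on new points. Pauwels et al. (2021) relate the dimension of an algebraic support to ranks of moment matrices as the degree grows. González-Sanz et al. (2025) recover an algebraic set, assumed to exist, under Gaussian noise of known covariance. In Theorem 5.1, by contrast, the existence of a low-dimensional set is the conclusion. Fefferman et al. (2016) test for a nearby manifold by searching over candidate manifolds. Our result is a sufficient spectral condition for a weaker, piecewise form of that hypothesis.

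The closest published converses that we know assume exact vanishing. Castelnuovo's lemma and its extensions (Harris, 1982; Petrakiev, 2008) place suitably general points that impose very few conditions on quadrics on a curve of low degree. For a subspace $S$ of a function field, Bachoc et al. (2018) bound the transcendence degree in terms of $\dim S$ and $\dim S^2$. This is the exact counterpart of the dimension bound in Lemma 4.1. Couvreur and Zémor (2024) describe $S$ when $\dim S^2\le3\dim S-4$. Our theorems allow any ratio and a constant noise level. They are metric statements and do not recover these exact classifications.

The function field results are modelled on Freiman's theorem (Freiman, 1973), and the same analogy guided us. For $A\subset\mathbb F_2^d$, take as data the normalized restrictions of characters to $A$. Let $L$ consist of the matrices whose $(a,b)$ entry depends only on $a+b$. Then $e=0$ and $w=|A+A|/|A|$ on the data. Theorem 5.1 plays the role of Freiman's theorem. Theorem 5.2 covers the regime of partial structure treated by Balog and Szemerédi (1994) and Gowers (1998), with no group present.

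Several of our tools have precedents. Brandão and Harrow (2015) use matrix concentration to build small nets for optimization over product states, in the spirit of Section 3. Polynomial approximation is a standard way to show that a function of an operator is local (Demko et al., 1984).

## 7. Application to VCA and Kernels

Run VCA on a sample with any tolerance $\epsilon\ge0$, indexing its quadratic candidates by ordered pairs. As in Livni et al. (2013), let $F^t$ be its non-vanishing polynomials of degree at most $t$, let $F_t=F^t\setminus F^{t-1}$, and let $V_2$ be the vanishing components from its second round. For a point $p$ of the input space, put
$$\phi(p)=(f(p))_{f\in F^1},\qquad x(p)=\frac{\phi(p)}{\|\phi(p)\|},\qquad\operatorname{res}(p)=\frac{\big(\sum_{g\in V_2}g(p)^2\big)^{1/2}}{\|\phi(p)\|^2}.$$
The *leverage* of a sample point is $\|\phi(p)\|^2$. Since $F^1$ contains a nonzero constant, each element of $V_2$ is a quadratic form in $\phi$. Let $\mathcal V$ be the span of these forms.

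**Theorem 7.1.** *Let $\delta\in(0,1)$ and $K=|F^2|/(\delta|F^1|)$. There are at most $|F^2|\exp(CK\log^22K)$ patches of dimension at most $4K$ with the following property. For every $p$, in the sample or not, with $w(x(p))\le K$ and $\operatorname{res}(p)\le0.01$, the point $x(p)$ lies within $3\operatorname{res}(p)$ of a patch. The sample points with $w(x(p))>K$ carry at most a $\delta$ fraction of the total leverage.*

*Proof.* VCA sends a coefficient matrix $U$ to the polynomial $\sum U_{ij}f_if_j$, with $f_i,f_j\in F_1$, minus its projection onto $F^1$. Write this as $\phi^\top G(U)\phi$ with $G(U)$ symmetric. The map $G$ is linear and kills antisymmetric matrices. The $F_1\times F_1$ block of $G(U)$ is the symmetric part of $U$.

The coefficient matrices of $V_2$ are orthonormal. They span a space of codimension $|F_2|$ that contains all antisymmetric matrices. Hence $N=|F^1|+|F_2|=|F^2|$. Moreover, every $V\in\mathcal V$ equals $G(U)$ for a symmetric $U$ in this space, and $\|U\|_F\le\|V\|_F$. Cauchy–Schwarz gives $e(x(p))\le\operatorname{res}(p)$, so Theorem 5.1(2) applies.

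Finally, $\sum_p\phi(p)\phi(p)^\top=I$ over the sample. So the leverages sum to $|F^1|$, and $\sum_p\|\phi(p)\|^2w(x(p))=\operatorname{tr}T=|F^2|$. Markov's inequality gives the last claim. □

Patches can be replaced by an algebraic set, which also controls features of higher degree.

**Corollary 7.2.** *Let $M$ be as in Theorem 5.1, let $d=\lfloor4K\rfloor$, and let $s,t\ge1$ be integers.*

1. *There is a projective algebraic set of dimension at most $d$ and total degree at most $Ms^d$ whose real cone passes within $3e(x)+2^{-s}$ of every $x\in X_K$.*
2. *There is a subspace of dimension at most $M\binom{st+d}{d}$ that passes within $\sqrt t\,(3e(x)+2^{-s})$ of $x^{\otimes t}$ for every $x\in X_K$.*

*Proof.* Replace each map $g$ by its Taylor polynomial $g_s$ of degree $s$. By Cauchy's estimates, the error on $\|u\|\le1/16$ is at most $2^{-s}$. The graph of $g_s$ has degree at most $s^d$ by Bézout's theorem, which proves part 1.

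The tensor $(x_0+u+g_s(u))^{\otimes t}$ is a polynomial of degree at most $st$ in at most $d$ variables. Its values span at most $\binom{st+d}{d}$ dimensions. Part 2 follows because $\|x^{\otimes t}-y^{\otimes t}\|\le\sqrt t\,\|x-y\|$ for unit vectors. □

This reverses a familiar implication. Suppose unit vectors lie within distance $a$ of the real cone over a projective algebraic set of dimension $d$ and total degree $\Delta$. Chardin's (1989) bound $\Delta\binom{t+d}{d}$ on the Hilbert function gives a layer with $N\le\Delta\binom{d+2}{2}$ and $e\le\sqrt2\,a$.

Since no constant depends on $n$, the results also hold in the feature space of a kernel.

**Corollary 7.3.** *Let $G$ be the Gram matrix of unit vectors $x_1,\ldots,x_m$. Suppose the $N$ largest eigenvalues of the entrywise square $G\circ G$ sum to $\theta m$, and that $N\|G\|\le Km$ with $K\ge1$. For every $\eta\in(0,1)$ there are at most $C(K,\eta)N$ unit vectors $c_j$ with*
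$$\frac1m\sum_i\max_j\langle x_i,c_j\rangle^2\ge\theta-\eta.$$

*Proof.* The matrix $G\circ G$ is the Gram matrix of the $x_ix_i^\top$. Let $L$ be their leading uncentered principal subspace of dimension at most $N$. The mean of $\kappa^2$ is $\theta$, and by (1) the mean of $w$ is at most $K$. Apply Theorem 5.2(2) with both parameters equal to $\eta/3$. □

## 8. Examples

### 8.1. Orthogonal Spheres

Split $\mathbb R^{bd}$ into $b$ blocks of dimension $d$, and let $L$ consist of the symmetric block-diagonal matrices. Then $N=bd(d+1)/2$ and $w\equiv K=(d+1)/2$. The residual vanishes on the unit sphere of each block, so patches of dimension $d-1=2K-2$ are necessary.

Every point of a patch has absolute correlation at least $0.99$ with its base point. A patch therefore meets at most one of the spheres. By the standard bound on spherical caps, it covers at most a $2\exp(-0.49d)$ fraction of that sphere. At least $(b/2)\exp(0.49d)$ patches are needed, which is $N\exp(\Omega(K))$ for large $K$.

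### 8.2. Sparse Vectors

Let $L$ consist of the diagonal matrices, so that $N=n$ and $w\equiv1$. Fix $s\ge2$. Let $x$ have a uniformly random support of size $s$, with entries $\pm s^{-1/2}$ of independent random signs. Then $\kappa(x)=s^{-1/2}$.

For a subspace $W$ of dimension $D$, at most $Ds/\eta^2$ coordinate vectors have a projection onto $W$ longer than $\eta/\sqrt s$. The inequality $\|\Pi_Wx\|>\kappa(x)+\eta$ requires two of these coordinates to lie in the support of $x$. This has probability $O_{D,s,\eta}(n^{-2})$. Hence $O(N)$ subspaces of bounded dimension exceed $\kappa(x)+\eta$ on only an $O(1/n)$ fraction of the data. The level $\kappa(x)$ in both parts of Theorem 5.2 is therefore optimal at each value $s^{-1/2}$.

## 9. Discussion

The width of VCA's second layer has a geometric meaning that survives noise. Wherever the local width is bounded and the residual is small, the data lie near linearly many patches of bounded dimension, at a distance linear in the residual.

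The results have limits. The constants are large, and we make no claim about practical performance. The patches may overlap, are not glued into one manifold, and may contain points of large residual. For VCA, distances are measured in whitened and normalized coordinates, and exceptional points are counted by leverage.

Two questions remain. Can the factor $\log^22K$ in Theorem 5.1 be removed? Can the subspaces in Theorem 5.2 have dimension polynomial in $K$, in analogy with the polynomial Freiman–Ruzsa problem?
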